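\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{A Strict Depth Hierarchy for Bilevel Learning\\ of Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilevel learning of regularizers given by input-convex neural networks (ICNNs), whose one-layer case is the convex Fields of Experts model. We ask whether width can replace depth when performance is measured by the optimal reconstruction error. We prove that it cannot, at any depth, and that the gap is as large as possible. For every $L\geq1$ and $\eta>0$ there is a linear inverse problem on which an ICNN with $L+1$ layers leaves at most a fraction $\eta$ of the least-squares error, while every ICNN with $L$ layers leaves at least a fraction $1-\eta$, whatever its width, weights and activations. For white-noise denoising, one more layer can reduce the error by a factor arbitrarily close to two. We also compute the low-noise limit of the optimal denoising loss and determine which signal distributions each architecture can exploit. Fields of Experts need mass on a hyperplane, ICNNs of bounded depth need mass on a convex hypersurface, and general convex regularizers can also use saddle-shaped sets. Explicit examples illustrate both restrictions.
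\end{abstract}

\section{Introduction}

In variational reconstruction, an image is estimated from a noisy measurement $u$ by
\begin{equation}\label{lower}
\hat x_R(u)=\arg\min_{y\in\R^d}\ \tfrac12\|Ay-u\|^2+R(y),
\end{equation}
where $A$ is the forward operator and $R$ is the regularizer. Convex regularizers, such as the total variation \cite{rof}, are attractive because \eqref{lower} can then be solved globally and with error control.

Two architectures are widely used to learn a convex $R$; see \cite{melnyk} for a survey. The convex Fields of Experts (FoE) model, also called a convex ridge regularizer, is a sum of convex functions of filter responses \cite{roth,chen14,goujon}. Input-convex neural networks (ICNNs) stack several such layers with non-negative connecting weights \cite{amos,mukherjee}. Given an architecture $\cF$ and a distribution $\pi$ of clean signals, bilevel learning \cite{kunisch} seeks
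\begin{equation}\label{upper}
\inf_{R\in\cF}\ \Big\{\cL_\sigma(R):=\E\,\|\hat x_R(Ax+\sigma n)-x\|^2\Big\},
\end{equation}
where $x\sim\pi$ and $n$ is an independent standard Gaussian vector.

Bogensperger, Ehrhardt, Pock, Salehi and Wong \cite{source} developed an adaptively inexact method for such problems and trained both architectures with it. In their tomography experiment, a two-layer ICNN reaches $31.43$ dB and the FoE model reaches $30.69$ dB. The ICNN also has five times as many parameters. This raises a basic question: can a further layer lower the optimal value of \eqref{upper}, or would a wider network always do as well?

One line of related work concerns the functions that networks can express. For unconstrained networks a single hidden layer is universal, so depth separations in approximation require a bound on the size \cite{eldan,telgarsky}. ICNNs approximate every convex function when their depth may grow \cite{chen19}. At bounded depth they are restricted. Bakaev et al.\ \cite{bakaev} proved a sharp linear lower bound on the depth needed to represent the maximum function, and related results appear in \cite{valerdi,gagneux,bakaevapprox}. Such results do not settle the question for \eqref{upper}. Bilevel learning prescribes no target function, and very different regularizers can give equally good reconstructions. For example, a wide FoE model can enforce any convex constraint to any accuracy.

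A second line of work concerns the error of a fixed convex regularizer. Its denoising error is bounded by the distance from the noise to the subdifferential \cite{cj}, and Oymak and Hassibi \cite{oymak} showed that this bound is attained as $\sigma\to0$. Optimal regularizers have been studied under other criteria in \cite{traonmilin,leong}. To bound \eqref{upper} from below, one must allow the regularizer to depend on $\sigma$, with no control on its width or weights.

In this paper, we answer the question for all depths. Three ideas are involved. First, a small upper-level loss forces a Lipschitz bound on $R/\sigma$, and only the kinks of the limiting function can remove noise. Second, the convex units of an ICNN cannot cancel each other, so these kinks can be traced to individual neurons even at unlimited width. Third, networks of a given depth satisfy a Helly-type property. Combined with the density Hales--Jewett theorem, it produces signals on which each neuron of a shallower network is almost useless.

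Our contributions are the following.
\begin{itemize}
\item We prove a strict depth hierarchy for the optimal reconstruction error at unlimited width. For every $L$, there is an inverse problem on which $L+1$ layers remove almost all of the error and $L$ layers remove almost none (Theorem~\ref{thm:main}). The hierarchy is also strict for white-noise denoising (Theorem~\ref{thm:white}). To our knowledge, no such separation was known even between one and two layers.
\item We compute the low-noise limit of the optimal denoising loss (Theorem~\ref{thm:limit}) and give, for each depth, a necessary and sufficient condition on $\pi$ for regularization to help in this limit (Theorem~\ref{thm:geometry}).
\item We exhibit a curve on which two layers succeed and all FoE models fail, and a surface on which ICNNs of every fixed depth fail while one layer of pairwise maxima on top of an FoE layer succeeds (Section~\ref{sec:examples}).
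\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis and $s_+=\max\{s,0\}$. The closed ball is $B(x,r)$, and $cB$ is the ball concentric with $B$ and $c$ times as large. A measure \emph{charges} a set if it gives it positive mass. For a convex function $\varphi$ with directional derivative $\varphi'$, the \emph{kink} at $x$ in the direction $h$ is
\[
\kappa_\varphi(x;h):=\varphi'(x;h)+\varphi'(x;-h).
\]
It is the length of the interval $\langle\partial\varphi(x),h\rangle$. It vanishes for all $h$ if $\varphi$ is differentiable at $x$, and is positive for almost every $h$ otherwise. The constant $C$ may change from line to line.

\section{The Optimal Upper-Level Loss}

\subsection{Problem Setting}

\begin{definition}
An ICNN with $L$ layers is a function
\[
R(x)=\langle w_0,x\rangle+b_0+\sum_{l=1}^L\langle w_l,z_l\rangle,
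\qquad
z_l=\psi_l\Big(V_lx+b_l+\sum_{j<l}W_{lj}z_j\Big),
\]
where $w_1,\dots,w_L$ and all $W_{lj}$ have non-negative entries. The map $\psi_l$ applies to each neuron its own convex function $\R\to\R$, which is non-decreasing if $l\geq2$. The set of all such $R$, with arbitrary finite widths, is $\cF_L$. The set of all convex functions $\R^d\to\R$ is $\cF_\infty$.
\end{definition}

Thus $\cF_1$ contains all convex FoE models, and $\cF_2$ contains the ICNN of \cite{source}. The regularization parameter is absorbed into $R$.

It is convenient to reduce to ReLU activations. Let $\cN_0$ be the affine functions, and let $\cN_L$ consist of the finite sums
\[
\ell+\sum_i(Z_i)_+,\qquad \ell\in\cN_0,\quad Z_i\in\cN_{L-1}.
\]
For an open convex set $U$, let $\cC_L(U)$ be the closure of $\cN_L$ under locally uniform convergence on $U$. Let $\cC_\infty(U)$ be the set of all convex functions on $U$. These classes are convex cones, they increase with $L$, and they are stable under composition with affine maps.

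A non-decreasing convex activation is a locally uniform limit of functions $c+\sum_i c_i(\cdot-s_i)_+$ with $c_i\geq0$. A general convex activation needs one more linear term. Induction over the layers therefore gives $\cN_L\subset\cF_L\subset\cC_L(\R^d)$, so $\cC_L(U)$ is the closure of $\cF_L$. The last statement also holds for $L=\infty$, by taking maxima of tangent planes.

\begin{assumption}\label{ass}
The operator $A\in\R^{d\times d}$ is invertible. The distribution $\pi$ has a finite second moment, and $\pi(U)=1$, where $U$ is the interior of the convex hull of the support of $\pi$.
\end{assumption}

\begin{remark}
The condition $\pi(U)=1$ holds as soon as $\pi$ has a Gaussian component, however small its weight. It excludes signals lying on the boundary of a convex set that contains all the others. For those, a wide FoE model can act as a hard constraint.
\end{remark}

We set $G=A^*A$. Without regularization the loss is $\cL_\sigma(0)=\sigma^2\tr G^{-1}$. The next elementary lemma turns a few subgradient bounds into a Lipschitz bound.

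\begin{lemma}\label{lem:lip}
Let $\varphi$ be convex, and let $v_i\in\partial\varphi(y_i)$ be finitely many subgradients of norm at most $M$. Suppose that $\conv\{y_i\}$ has diameter at most $\Delta$ and contains $B(y,r)$. Then $\|v\|\leq M\Delta/r$ for all $v\in\partial\varphi(y)$.
\end{lemma}
\begin{proof}
Some $i$ satisfies $r\|v\|\leq\langle v,y_i-y\rangle$. By monotonicity, the right-hand side is at most $\langle v_i,y_i-y\rangle\leq M\Delta$.
\end{proof}

\subsection{The Low-Noise Limit}
For a convex function $\varphi$ on $U$, define
\[
\cJ(\varphi):=\E\,\dist^2\big(A^{-1}n,\ G^{-1}\partial\varphi(x)\big).
\]
The following theorem extends the fixed-regularizer formula of \cite{oymak} to the optimal value of \eqref{upper}.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass} hold and let $1\leq L\leq\infty$.
\begin{itemize}
\item[(i)] There is $\varphi\in\cC_L(U)$ such that
\[
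\cJ(\varphi)\leq\liminf_{\sigma\to0}\ \sigma^{-2}\inf_{\cF_L}\cL_\sigma\leq\tr G^{-1}.
\]
\item[(ii)] If $A=I$, then
\[
D_L(\pi):=\lim_{\sigma\to0}\sigma^{-2}\inf_{\cF_L}\cL_\sigma
=\sup_{\sigma>0}\sigma^{-2}\inf_{\cF_L}\cL_\sigma
=\min_{\cC_L(U)}\cJ .
\]
Moreover, $\cL_\sigma(\sigma\varphi)\leq\sigma^2\cJ(\varphi)$ for all $\varphi\in\cF_\infty$ and $\sigma>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The second inequality holds because $0\in\cF_L$. Choose $\sigma_j\to0$ and $R_j=\sigma_j\varphi_j\in\cF_L$ attaining the lower limit. Let $\hat x_j$ be the reconstruction and put $h_j=(\hat x_j-x)/\sigma_j$. The optimality condition of \eqref{lower} reads
\begin{equation}\label{opt}
h_j=A^{-1}n-G^{-1}v_j,\qquad v_j\in\partial\varphi_j(\hat x_j).
\end{equation}
Both $\E\|h_j\|^2$ and $\E\|v_j\|^2$ are bounded in $j$.

Fix $y\in U$. There are $r>0$ and finitely many points $a_i$ in the support of $\pi$ with $B(y,3r)\subset\conv\{a_i\}$. Let $q=\min_i\pi(B(a_i,r/2))>0$. By Markov's inequality, there is $M$ such that, for large $j$,
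\[
\mathbb P\big(\|v_j\|>M\ \text{ or }\ \|\hat x_j-x\|>r/2\big)<q .
\]
Hence each $B(a_i,r)$ contains a point $y_i$ at which $\varphi_j$ has a subgradient of norm at most $M$. Comparing support functions shows that $\conv\{y_i\}\supset B(y,2r)$. By Lemma~\ref{lem:lip}, the $\varphi_j$ are uniformly Lipschitz on $B(y,r)$.

After subtracting constants and passing to a subsequence, $\varphi_j\to\varphi\in\cC_L(U)$ locally uniformly and $\hat x_j\to x$ almost surely. Since $x\in U$ almost surely, the sequence $v_j$ is almost surely bounded, with all cluster points in $\partial\varphi(x)$. Fatou's lemma and \eqref{opt} give $\cJ(\varphi)\leq\liminf_j\E\|h_j\|^2$.

(ii) Fix $\sigma>0$ and $\varphi\in\cC_L(U)$. Take $\varphi_j\in\cF_L$ converging to $\varphi$, and let $P_j$ be the proximal map of $\sigma\varphi_j$. For $x\in U$ and $v\in\partial\varphi(x)$, the function $\frac12\|\cdot-x-\sigma v\|^2+\sigma\varphi$ has a strict minimum at $x$. By convexity and locally uniform convergence, $P_j(x+\sigma v)\to x$. Since $P_j$ is non-expansive,
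\[
\limsup_j\|P_j(x+\sigma n)-x\|\leq\sigma\dist(n,\partial\varphi(x)).
\]
Using one fixed pair $(x,v)$ also gives $\|P_j(u)\|\leq C+\|u\|$ for all $j$ and $u$. The reverse Fatou lemma now yields $\limsup_j\cL_\sigma(\sigma\varphi_j)\leq\sigma^2\cJ(\varphi)$. Together with (i), this proves the displayed identities. A constant sequence $\varphi_j=\varphi$ gives the last claim.
\end{proof}

The number $D_L(\pi)\in[0,d]$ counts the noise dimensions left by the best regularizer with $L$ layers. It is an analogue, for a given architecture, of the MMSE dimension \cite{wu}.

\section{The Role of Depth}

\subsection{Networks of Unlimited Width}
Integral representations of wide networks usually assume a bound on the weights; see \cite{ew}. For ICNNs, a bound on the function is enough. Below, sets of functions carry the topology of locally uniform convergence.

\begin{lemma}\label{lem:rep}
Let $1\leq L<\infty$, let $B$ be a closed ball with $4^LB\subset U$, and let $\varphi\in\cC_L(U)$ be $\Lambda$-Lipschitz on $4^LB$. Then
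\begin{equation}\label{rep}
\varphi=\ell+\int Z_+\,d\mu(Z)\quad\text{on }B,
\end{equation}
where $\ell$ is affine and $\mu$ is a non-negative measure on a compact set of $1$-Lipschitz functions in $\cC_{L-1}(\R^d)$. The mass of $\mu$ is at most $C\Lambda$, with $C=C(d,L)$.
\end{lemma}

\begin{proof}
\emph{Step 1: one layer.} We claim that if $g\in\cN_j$, $j\geq1$, and $|g|\leq1$ on a ball $4B'$, then
\begin{equation}\label{norm}
g=\ell+\sum_ic_i(Z_i)_+\quad\text{on }B',
\end{equation}
with $Z_i\in\cN_{j-1}$, $c_i\geq0$, $\sum_ic_i\leq C$, and $|Z_i|\leq1$, $|\ell|\leq C$ on $B'$.

We may take $B'=B(0,1)$. Let $\nu(h)$ be the mean of $h-h(0)$ over $4B'$. This functional is linear, vanishes on affine functions, and is non-negative on convex ones. If $\tau$ is a supporting affine function of a convex $h$ at $0$, then Jensen's inequality on unit balls gives
\begin{equation}\label{tangent}
0\leq h-\tau\leq4^d\nu(h)\quad\text{on }3B'.
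\end{equation}
Write $g$ as an affine function plus a sum of terms $h=Y_+$ with $Y\in\cN_{j-1}$. The numbers $\nu(h)$ add up to $\nu(g)\leq2$. For each term, one of three cases occurs.
\begin{itemize}
\item If $Y<0$ on $B'$, we discard the term.
\item If $Y>0$ on $B'$, then $h=\tau+(Y-\tau)_+$ and $|Y-\tau|\leq C\nu(h)$ on $B'$.
\item Otherwise $Y(y)=0$ for some $y\in B'$. Then $-\nabla\tau\in\partial(h-\tau)(y)$, so \eqref{tangent} bounds both $\|\nabla\tau\|$ and $|\tau(y)|$ by $C\nu(h)$. Hence $Y\leq h\leq C\nu(h)$ on $3B'$. For $x\in B'$, convexity gives $Y(x)\geq-Y(2y-x)\geq-C\nu(h)$.
\end{itemize}
Terms with $\nu(h)=0$ are affine on $B'$. For the others, we divide $Y-\tau$ or $Y$ by $C\nu(h)$. This gives \eqref{norm}, and the bound on $\ell$ follows from the other bounds.

\emph{Step 2: all layers.} By scaling, take $B=B(0,1)$. Induction on $j$ with \eqref{norm} shows that every $g\in\cN_j$ with $|g|\leq1$ on $4^jB$ agrees on $B$ with a member of $\cN_j$ that is $C$-Lipschitz on $\R^d$.

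\emph{Step 3: the limit.} We may assume $\Lambda>0$. Subtract $\varphi(0)$ and divide by $4^{L+1}\Lambda$. Then $\varphi$ is a uniform limit on $4^LB$ of functions $g\in\cN_L$ with $|g|\leq1$. Apply Step 1 to each $g$ with $B'=4^{L-1}B$, and Step 2 to each resulting $Z_i$. The measures $\sum_ic_i\delta_{Z_i}$ have mass at most $C$. They are carried by the compact set of $C$-Lipschitz functions in $\cC_{L-1}(\R^d)$ bounded by $1$ on $B$. Along a subsequence, these measures converge weakly and the affine parts converge. Since $Z\mapsto Z(x)_+$ is continuous, we obtain \eqref{rep} after rescaling.
\end{proof}

By dominated convergence, \eqref{rep} implies
\begin{equation}\label{kinkrep}
\kappa_\varphi(x;h)=\int\kappa_{Z_+}(x;h)\,d\mu(Z)\quad\text{for $x$ in the interior of }B.
\end{equation}
The integrand is upper semicontinuous in $(Z,x,h)$, being an infimum of difference quotients.

\subsection{Which Signals Each Architecture Can Exploit}
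We call a set a \emph{DC hypersurface} if, in suitable linear coordinates $(\xi,t)\in\R^{d-1}\times\R$, it is the graph $t=f(\xi)-g(\xi)$ of a difference of Lipschitz convex functions. We use Zaj\'i\v cek's theorem \cite{zajicek}: the points at which a convex function is not differentiable can be covered by countably many DC hypersurfaces.

\begin{theorem}\label{thm:geometry}
Let Assumption~\ref{ass} hold with $A=I$ and $d\geq2$.
\begin{itemize}
\item[(i)] For $1\leq L<\infty$, we have $D_L(\pi)<d$ if and only if $\pi$ charges $\{Z=0\}$ for some Lipschitz $Z\in\cC_{L-1}(\R^d)$ that takes a negative value.

In particular, $D_1(\pi)<d$ if and only if $\pi$ charges a hyperplane. If $\pi$ charges no boundary of an open convex set, then $D_L(\pi)=d$ for all finite $L$.
\item[(ii)] If $\pi$ charges a $C^\infty$ hypersurface with definite second fundamental form, then $D_2(\pi)<d$.
\item[(iii)] We have $D_\infty(\pi)<d$ if and only if $\pi$ charges a DC hypersurface.
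\end{itemize}
\end{theorem}

\begin{proof}
Put $\mathcal K(\varphi)=\E\,\kappa_\varphi(x;n)$. If $\mathcal K(\varphi)=0$, then $\varphi$ is differentiable $\pi$-almost everywhere, and $\cJ(\varphi)=d+\E\|\nabla\varphi(x)\|^2\geq d$. By Theorem~\ref{thm:limit}, $D_L(\pi)<d$ therefore requires some $\varphi\in\cC_L(U)$ with $\mathcal K(\varphi)>0$.

Conversely, suppose that $\varphi\in\cC_L(\R^d)$ has $\mathcal K(\varphi)>0$ and subgradients of at most linear growth. Choosing the subgradient $v$ with $\langle v,n\rangle=\varphi'(x;n)$ and using the symmetry of $n$, we get
\begin{equation}\label{gain}
\cJ(\lambda\varphi)\leq\E\|n-\lambda v\|^2\leq d-\lambda\mathcal K(\varphi)+C\lambda^2<d
\end{equation}
for small $\lambda>0$.

(i) If $Z$ takes a negative value, then $0\notin\partial Z(x)$ at each zero $x$ of $Z$. Hence $Z_+$ is not differentiable there, and \eqref{gain} with $\varphi=Z_+$ proves sufficiency.

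For necessity, we show by induction on $L$ that a function $Z$ as in the statement exists whenever some $\varphi\in\cC_L(U)$ has $\mathcal K(\varphi)>0$. This is vacuous for $L=0$. For $L\geq1$, cover $U$ by the interiors of countably many balls as in Lemma~\ref{lem:rep}. By \eqref{kinkrep} and Tonelli's theorem, some Lipschitz $Z\in\cC_{L-1}(\R^d)$ has $\mathcal K(Z_+)>0$. If $\mathcal K(Z)>0$, the induction hypothesis applies to $Z$. Otherwise $Z$ is differentiable $\pi$-almost everywhere, so $Z(x)=0$ and $\nabla Z(x)\neq0$ with positive probability. Then $Z$ itself is the required function.

The special cases follow because $\cC_0$ consists of the affine functions and $\{Z=0\}$ is the boundary of $\{Z<0\}$.

(ii) Choose a point of the hypersurface all of whose relative neighbourhoods are charged. In suitable coordinates, the hypersurface is locally $t=f(\xi)$, with $f(0)=0$, $\nabla f(0)=0$ and $H=\nabla^2f(0)\succ0$. We use a Fourier representation in the manner of \cite{barron}. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and set
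\[
g_r(\xi)=\chi(\xi/r)\big(f(\xi)-\tfrac12\langle H\xi,\xi\rangle\big).
\]
As $r\to0$, the functions $r^{-3}g_r(r\,\cdot)$ have a common compact support and uniformly bounded derivatives of each order. Fourier inversion thus gives
\[
g_r(\xi)=\int\cos\big(\langle\omega,\xi\rangle+\vartheta(\omega)\big)\,d\nu(\omega),
\qquad Q:=\int\omega\omega^T d\nu(\omega)=O(r),
\]
with a finite non-negative measure $\nu$. For small $r$, the function
\[
\tilde f(\xi)=\tfrac12\langle(H-Q)\xi,\xi\rangle+\int\Big[\cos\big(\langle\omega,\xi\rangle+\vartheta(\omega)\big)+\tfrac12\langle\omega,\xi\rangle^2\Big]d\nu(\omega)
\]
is a non-negative mixture of convex functions of linear forms, so it lies in $\cC_1$. It agrees with $f$ near $0$, and its gradient grows at most linearly. Apply \eqref{gain} to $\varphi=(\tilde f(\xi)-t)_+$.

(iii) Necessity follows from Zaj\'i\v cek's theorem. For sufficiency, apply \eqref{gain} to $\varphi=\max\{f(\xi)-t,g(\xi)\}$.
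\end{proof}

\subsection{Separating Consecutive Depths}
Call a finite set $S$ \emph{flat} for a convex function $\varphi$ if $\varphi$ is affine on $\conv S$. Equivalently, the mean of $\varphi$ over $S$ equals its value at the barycenter of $S$, since a supporting plane at the barycenter then touches the graph at every point of $S$. Depth limits the ways in which flat sets can fit together.

\begin{lemma}[Helly property]\label{lem:helly}
Let $\varphi\in\cC_j(\R^d)$ with $0\leq j<\infty$, and let $S$ be finite. If every subset of $S$ with at most $j+1$ points is flat for $\varphi$, then $S$ is flat for $\varphi$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For $j\geq1$, apply Lemma~\ref{lem:rep} on a ball containing $S$. The gap in Jensen's inequality is linear in the function and non-negative. Hence, for $\mu$-almost every $Z$, all subsets with at most $j+1$ points are flat for $Z_+$. It suffices to show that $S$ is flat for each such $Z_+$.

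If $Z\leq0$ on $S$, then $Z_+=0$ on $\conv S$. Otherwise fix $a\in S$ with $Z(a)>0$, and let $S'\subset S$ have at most $j$ points. On $\conv(S'\cup\{a\})$, the function $Z_+$ is affine, non-negative and not identically zero. It is therefore positive on the relative interior, and by continuity $Z=Z_+$ on the whole set. So $S'$ is flat for $Z$, and $Z\geq0$ on $S'$. By induction, $Z$ is affine on $\conv S$. It is also non-negative there, so $Z_+=Z$ is affine on $\conv S$.
\end{proof}

\begin{remark}
Taking $S=\{-e_1,\dots,-e_{j+2}\}$ shows that the maximum of $j+2$ coordinates is not in $\cC_j$. For exact representation by ReLU networks, this is the depth bound of \cite{bakaev}.
\end{remark}

We now construct signals that lie on one kink of depth $L+1$ but mostly avoid each kink of smaller depth. The tool is the density Hales--Jewett theorem \cite{fk,polymath}. It states that for every finite set $P$ and $\delta>0$ there is $N$ such that every subset of $P^N$ with at least $\delta|P|^N$ elements contains a \emph{combinatorial line}. This is a set $\{\iota(y):y\in P\}$, where $\iota(y)_i=y$ for $i$ in a non-empty index set $I$, and the remaining entries of $\iota(y)$ are fixed.

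Fix $L\geq1$ and $\delta\in(0,1)$. Let $a_0,\dots,a_L\in\R^L$ be the vertices of a simplex with barycenter $0$, and let
\[
f(y)=\min\{s\geq0:y\in s\conv\{a_i\}\},
\qquad
P=\{0\}\cup\Big\{a_i,\ -\frac{a_i}{L+1}:0\leq i\leq L\Big\}.
\]
The function $f$ is a maximum of $L+1$ linear forms. Since $\max\{g,\ell\}=\ell+(g-\ell)_+$, it belongs to $\cN_L$. Take $N$ from the density Hales--Jewett theorem, set $k=LN$, and define
\[
F(\xi)=c\sum_{i=1}^Nf(\xi_i),\qquad\xi=(\xi_1,\dots,\xi_N)\in\R^k,
\]
with $c>0$ chosen so that $F$ is $1$-Lipschitz. Summation adds no depth, so $F\in\cN_L$.

We work in $\R^d=\R^k\times\R\times\R^m$ with coordinates $(\xi,t,z)$, where $m\geq0$ is arbitrary. Let $e$ be the unit vector of the $t$-axis, and set
\[
X=\{(\xi,F(\xi),0):\xi\in P^N\}.
\]

\begin{lemma}\label{lem:dhj}
For every $Z\in\cC_{L-1}(\R^d)$, the set
\[
\Gamma(Z)=\{x\in X:\ Z(x)=0\text{ and }Z(x+se)<0\text{ for some }s\in\R\}
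\]
has fewer than $\delta|X|$ elements.
\end{lemma}

\begin{proof}
Otherwise the $\xi$-components of $\Gamma(Z)$ contain a combinatorial line. Its defining map $\iota$ extends to an affine map on $\R^L$, and $F(\iota(y))=c|I|f(y)+c'$ for a constant $c'$. The function
\[
Y(y,s)=Z\big(\iota(y),\,c|I|s+c',\,0\big)
\]
belongs to $\cC_{L-1}(\R^{L+1})$ and vanishes at $(y,f(y))$ for all $y\in P$.

Let $\Sigma$ be the simplex with vertices $(0,0),(a_0,1),\dots,(a_L,1)$. The function $Y$ vanishes at these vertices. The facet omitting $(a_i,1)$ has barycenter $(-a_i,L)/(L+1)$. Since $f(-a_i)=L$, the function $Y$ vanishes there too, so the vertex set of this facet is flat. Any $L$ vertices of $\Sigma$ omit one of the $L+1$ points $(a_i,1)$ and are therefore flat. By Lemma~\ref{lem:helly}, $Y=0$ on $\Sigma$.

A convex function vanishing on an open set is non-negative. Hence $Z(\iota(0),t,0)\geq0$ for all $t$, contradicting the definition of $\Gamma(Z)$.
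\end{proof}

Next we add up the contributions of all neurons. Choose $r_0$ with $X\subset B(0,r_0)$. For convex $g$, define the non-negative quantities
\[
\bar\kappa(g)=\frac1{|X|}\sum_{x\in X}\kappa_g(x;e),
\qquad
\Delta_s(g)=\frac{g(se)+g(-se)-2g(0)}{s}.
\]

\begin{lemma}\label{lem:account}
Let $0\leq j\leq L$ and $s>r_0$. If $\varphi\in\cC_j(U)$ is $\Lambda$-Lipschitz on $B(0,4^js)\subset U$, then
\[
\bar\kappa(\varphi)\leq j\delta\,\Delta_s(\varphi)+C\Lambda/s,\qquad C=C(d,L,r_0).
\]
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. By \eqref{rep} and \eqref{kinkrep} on $B(0,s)$, it suffices to prove the bound for $Z_+$, where $Z\in\cC_{j-1}(\R^d)$ is $1$-Lipschitz.

If $Z<0$ on $X$, then $\bar\kappa(Z_+)=0$. Otherwise $Z(0)\geq-r_0$, and so
\begin{equation}\label{deltas}
\Delta_s(Z)\leq\Delta_s(Z_+)+2r_0/s .
\end{equation}
For $x\in X\setminus\Gamma(Z)$, either $Z(x)\neq0$ or $Z_+=Z$ on the line $x+\R e$. In both cases $\kappa_{Z_+}(x;e)\leq\kappa_Z(x;e)$. For $x\in\Gamma(Z)$, convexity gives
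\[
\kappa_{Z_+}(x;e)\leq\frac{Z_+(x+se)+Z_+(x-se)-2Z_+(x)}{s}\leq\Delta_s(Z_+)+\frac{4r_0}{s}.
\]
Lemma~\ref{lem:dhj} now yields $\bar\kappa(Z_+)\leq\bar\kappa(Z)+\delta\Delta_s(Z_+)+4r_0/s$. The induction hypothesis for $Z$ and \eqref{deltas} finish the proof.
\end{proof}

A few distant signals will supply the slope bounds needed in Lemma~\ref{lem:account}. Let $\osc_\beta\varphi(x)$ be the diameter of $\{\langle v,e\rangle:v\in\partial\varphi(y),\ \|y-x\|\leq\beta\}$. Note that $\osc_\beta\varphi(x)\geq\kappa_\varphi(x;e)$.

\begin{lemma}\label{lem:small}
For all $M,M'>0$ there are $T,\beta>0$ with the following property. Suppose that $\varphi\in\cC_L(\R^d)$ has a subgradient of norm at most $M'$ at each point $\pm Te_i$, and a subgradient $v$ with $|\langle v,e\rangle|\leq M$ at each of $\pm Te$. Then
\[
\frac1{|X|}\sum_{x\in X}\osc_\beta\varphi(x)\leq3LM\delta .
\]
\end{lemma}

\begin{proof}
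The convex hull of the points $\pm Te_i$ contains $B(0,T/\sqrt d)$. By Lemma~\ref{lem:lip}, every such $\varphi$ is Lipschitz with constant $\Lambda=4\sqrt d\,M'$ on the open ball $U'$ with centre $0$ and radius $T/(2\sqrt d)$. Put $s=4^{-L-1}T/\sqrt d$. Convexity along $\R e$ gives $\Delta_s(\varphi)\leq2M$. Since $\Lambda$ does not depend on $T$, we can fix $T$ so that $s>r_0$ and $C\Lambda/s<LM\delta$ in Lemma~\ref{lem:account}.

Suppose that the claim fails for this $T$, with $\beta_j\to0$ and functions $\varphi_j$. Up to constants and a subsequence, $\varphi_j\to\varphi\in\cC_L(U')$, and the limit satisfies the same two bounds. Lemma~\ref{lem:account} gives $\bar\kappa(\varphi)<3LM\delta$. On the other hand, subgradients of $\varphi_j$ at points tending to $x\in X$ cluster in $\partial\varphi(x)$. Hence $\limsup_j\osc_{\beta_j}\varphi_j(x)\leq\kappa_\varphi(x;e)$, a contradiction.
\end{proof}

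Let $\pi_T$ be the equal mixture of four distributions: the point mass at $Te$, the point mass at $-Te$, the uniform distribution on the $2d$ points $\pm Te_i$, and the standard Gaussian. Jensen's inequality in $n$ shows that, for any $\pi$ and $\varphi$,
\begin{equation}\label{atom}
\pi(\{y\})\geq q\quad\Longrightarrow\quad\|G^{-1}v\|^2\leq\cJ(\varphi)/q\ \text{ for some }v\in\partial\varphi(y).
\end{equation}
We also need the soft-thresholding bound
\begin{equation}\label{rho}
\rho(\lambda,p)=\E(|n_1|-\lambda)_+^2+p\,\E(|n_1|+\lambda)^2 .
\end{equation}
It can be made arbitrarily small by choosing first $\lambda$ large and then $p$ small. We can now prove the main result.

\begin{theorem}\label{thm:main}
For every integer $L\geq1$ and $\eta\in(0,1)$, there are a dimension $d$, a diagonal operator $A$ and a distribution $\pi$ satisfying Assumption~\ref{ass}, a ReLU network $\varphi_\star\in\cF_{L+1}$, and $\sigma_0>0$ such that
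\begin{align*}
\cL_\sigma(\sigma\varphi_\star)&\leq\eta\,\cL_\sigma(0)&&\text{for all }\sigma>0,\\
\inf_{R\in\cF_L}\cL_\sigma(R)&\geq(1-\eta)\,\cL_\sigma(0)&&\text{for all }0<\sigma\leq\sigma_0 .
\end{align*}
\end{theorem}

\begin{proof}
Let $\epsilon=\eta/4$. Choose $\lambda>0$ and $p\in(0,\epsilon]$ with $\rho(\lambda,p)\leq\epsilon$. Put $M=\sqrt{8/p}$ and $\delta=\epsilon/(3LM)$, and construct $F$ and $X$ with $m=0$. With $\alpha\geq1$ and $T$ to be fixed in this order, set
\[
A=\operatorname{diag}(\alpha,\dots,\alpha,1),\qquad
\pi=(1-p)\operatorname{Unif}(X)+p\,\pi_T,
\]
\[
\varphi_\star(\xi,t)=\lambda\big(2(F(\xi)-t)_++t\big)=\lambda|t-F(\xi)|+\lambda F(\xi).
\]

\emph{Upper bound.} Write $n=(n',n_d)$, and let $(\hat\xi,\hat t)$ be the reconstruction with $R=\sigma\varphi_\star$. As $\varphi_\star$ is $2\lambda$-Lipschitz in $\xi$, the optimality condition \eqref{opt} gives
\[
\|\hat\xi-\xi\|\leq\sigma w,\qquad w=\|n'\|/\alpha+2\lambda/\alpha^2 .
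\]
Minimizing in the last variable shows that $\hat t$ is the projection of $F(\hat\xi)$ onto the interval $t+\sigma[n_d-\lambda,n_d+\lambda]$. Hence $|\hat t-t|\leq\sigma(|n_d|+\lambda)$ for every signal. For signals in $X$ we have $t=F(\xi)$, and so
\[
|\hat t-t|\leq\sigma(|n_d|-\lambda)_++\sigma w .
\]
Since $\E w^2\to0$ as $\alpha\to\infty$, we can fix $\alpha$, independently of $T$ and $\sigma$, such that
\[
\cL_\sigma(\sigma\varphi_\star)\leq2\epsilon\sigma^2,\qquad 1\leq\tr G^{-1}=1+k/\alpha^2\leq1+\epsilon .
\]
This proves the first inequality.

\emph{Lower bound.} Put $M'=\alpha^2\sqrt{16d/p}$ and take $T$ from Lemma~\ref{lem:small}. Here $U=\R^d$. Let $\varphi\in\cC_L(\R^d)$ be given by Theorem~\ref{thm:limit}(i), so that $\cJ(\varphi)\leq2$. The points $\pm Te$ have mass at least $p/4$, and the points $\pm Te_i$ have mass at least $p/(8d)$. By \eqref{atom}, Lemma~\ref{lem:small} applies and gives $\bar\kappa(\varphi)\leq\epsilon$.

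For $x\in X$, the last coordinates of the vectors in $G^{-1}\partial\varphi(x)$ form an interval of length $\kappa=\kappa_\varphi(x;e)$. The root mean square distance from $n_d$ to its midpoint is at least $1$. The mean square distance from $n_d$ to the interval is therefore at least $(1-\kappa/2)_+^2\geq1-\kappa$. Consequently
\[
\liminf_{\sigma\to0}\frac{\inf_{\cF_L}\cL_\sigma}{\cL_\sigma(0)}
\geq\frac{(1-p)(1-\bar\kappa(\varphi))}{1+\epsilon}
\geq1-3\epsilon>1-\eta.\qedhere
\]
\end{proof}

The operator in Theorem~\ref{thm:main} is ill-conditioned. The next theorem shows that every layer also matters for white-noise denoising.

\begin{theorem}\label{thm:white}
Let $A=I$. For every integer $L\geq1$ and all $\theta,\eta\in(0,1)$, there are $d$ and $\pi$ satisfying Assumption~\ref{ass} such that
\[
D_{L+1}(\pi)\leq(1-\theta+\eta)\,d,\qquad D_L(\pi)\geq(1-\theta^2-\eta)\,d .
\]
In particular, $D_L(\pi)/D_{L+1}(\pi)$ can exceed any number below $2$.
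\end{theorem}

\begin{proof}
Let $\epsilon\in(0,1/11)$. Construct $F$ and $X$ with $\delta=\epsilon^{5/2}/L$, and then take $m\geq(k+1)/\epsilon^2$. Let $T,\beta$ be given by Lemma~\ref{lem:small} for $M=\sqrt{4d/\epsilon}$ and $M'=\sqrt{8d^2/\epsilon}$. Since $d\leq2m$, we have $3LM\delta\leq9\epsilon^2\sqrt m$.

With probability $\epsilon$, draw the signal from $\pi_T$. Otherwise draw $x$ uniformly from $X$, and let the signal be $x$ with probability $\theta$ and
\[
y=x+\tfrac\beta3(e+\epsilon r\omega)
\]
with probability $1-\theta$. Here $r$ is uniform on $[1,2]$, $\omega$ is uniform on the unit sphere of the $z$-space, and all choices are independent. Write $n=(n',n_z)$ with $n_z\in\R^m$. We will use
\[
\E(\|n_z\|-\sqrt m)^2\leq\E(\|n_z\|^2-m)^2/m=2 .
\]

\emph{Upper bound.} The Euclidean norm is a mixture of absolute values of linear forms, so it lies in $\cC_1$. Hence
\[
\varphi_\star=\sqrt m\,\big(\|z\|+3\epsilon(F(\xi)-t)\big)_+\in\cC_{L+1}(\R^d).
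\]
Near $y$ this function vanishes, so these signals contribute $d$ to the conditional value of $\cJ$. At $x\in X$, every vector of norm at most $\sqrt m$ is the $z$-component of a subgradient whose other components have total norm at most $5\epsilon\sqrt m$. These signals contribute at most $\E(\|n'\|+5\epsilon\sqrt m)^2+2=O(\epsilon^2m)$. Signals from $\pi_T$ contribute $O(m)$, because $\varphi_\star$ is $2\sqrt m$-Lipschitz. Thus $D_{L+1}(\pi)\leq(1-\theta+O(\epsilon))d$, with an absolute constant.

\emph{Lower bound.} Let $\varphi$ minimize $\cJ$ over $\cC_L(\R^d)$. Since $\cJ(\varphi)\leq d$, \eqref{atom} and Lemma~\ref{lem:small} show that the mean of $o_x:=\osc_\beta\varphi(x)$ over $X$ is at most $9\epsilon^2\sqrt m$.

Fix $x\in X$ and put $H_x=\E_\omega\,\varphi'(x;\omega)$. We have $\dist(n,\partial\varphi(x))\geq\|n_z\|-\varphi'(x;n_z/\|n_z\|)$. By Jensen's inequality, the signal $x$ contributes at least $(\sqrt m-2-H_x)_+^2$.

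Now let $v'\in\partial\varphi(y)$, and choose $v\in\partial\varphi(x)$ with $\langle v,\omega\rangle=\varphi'(x;\omega)$. Monotonicity gives $\langle v'-v,e+\epsilon r\omega\rangle\geq0$. As $\|y-x\|\leq\beta$, it follows that
\[
\|v_z'\|\geq\langle v',\omega\rangle\geq\varphi'(x;\omega)-o_x/\epsilon .
\]
Given $x$, only the $z$-component of $y$ is random, and it has a density. So $\varphi$ is almost surely differentiable in $z$ at $y$, and $v'_z$ is unique. The signals $y$ therefore contribute at least $m+\E\|v_z'\|^2\geq m+(H_x-o_x/\epsilon)_+^2$.

We combine the two contributions using $\theta a^2+(1-\theta)b^2\geq\theta(1-\theta)(a+b)^2$, and average over $X$ by Jensen's inequality. Since $2\leq2\epsilon\sqrt m$, we obtain
\[
D_L(\pi)\geq(1-\epsilon)\big[(1-\theta)+\theta(1-\theta)(1-11\epsilon)^2\big]m=(1-\theta^2-O(\epsilon))\,d .
\]
It remains to take $\epsilon$ small. The last claim follows by taking $\theta$ close to $1$ and then $\eta$ small.
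\end{proof}

\begin{remark}
The lower bounds allow arbitrary biases, skip connections and learned activations. They therefore cover all more restrictive architectures of the same depth, including convolutional ones, and all training methods. The networks in the upper bounds use skip connections from the input, as in \cite{amos}.
\end{remark}

\section{Explicit Examples}\label{sec:examples}
The dimensions obtained from the density Hales--Jewett theorem are enormous. We now give two denoising examples that already work for $d=2$ and $d=3$, respectively. Both use the following construction.

Write $x=(\xi,t)\in\R^k\times\R^{d-k}$, and let $f_j,g_j$ be Lipschitz convex functions on $\R^k$. With probability $p$, the signal is a standard Gaussian vector. Otherwise $\xi$ is uniform on the unit ball and
\begin{equation}\label{surface}
t_j=\gamma\big(f_j(\xi)-g_j(\xi)\big),\qquad j=1,\dots,d-k .
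\end{equation}
Consider the convex regularizer
\begin{equation}\label{maxreg}
\varphi(\xi,t)=\lambda\sum_j\Big(2\max\{\gamma f_j(\xi)-t_j,\ \gamma g_j(\xi)\}+t_j\Big).
\end{equation}
For fixed $\xi$, it equals $\lambda\sum_j|t_j-\gamma(f_j(\xi)-g_j(\xi))|$ plus a constant. The $t$-components of its subgradients thus lie in $[-\lambda,\lambda]^{d-k}$, and fill this cube on the set \eqref{surface}. The $\xi$-components have norm at most $C\lambda\gamma$. Hence
\[
\cJ(\varphi)\leq(\sqrt k+C\lambda\gamma)^2+(d-k)\rho(\lambda,p).
\]
Given $\eta>0$, we choose $\lambda$, then $p>0$ and $\gamma>0$, so that this is at most $k+\eta$. By Theorem~\ref{thm:limit},
\begin{equation}\label{exbound}
\cL_\sigma(\sigma\varphi)\leq(k+\eta)\sigma^2\quad\text{for all }\sigma>0 .
\end{equation}

\subsection{Fields of Experts Versus Two Layers}
Let $d\geq2$ and $k=1$. Take $g_j=0$ and $f_j(\xi)=\xi^{2j}$ on $[-1,1]$, continued by its tangent lines. Then \eqref{maxreg} is a two-layer ICNN with $2(d-1)$ neurons. The curve \eqref{surface} meets every hyperplane in finitely many points. Theorem~\ref{thm:geometry} and \eqref{exbound} give
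\[
D_1(\pi)=d,\qquad D_2(\pi)\leq1+\eta .
\]
In the low-noise limit, no FoE model improves on the noisy image, however many filters it has. The small two-layer network reduces the error by a factor close to $d$.

\subsection{Saddle-Shaped Signal Sets}
Let $d\geq3$ and $k=2$. Choose $f_j,g_j$ such that
\[
f_j(\xi)-g_j(\xi)=\operatorname{Re}(\xi_1+\mathrm i\xi_2)^{j+1}\quad\text{on the unit disc}.
\]
For $d=3$, the set \eqref{surface} is the saddle $t=\gamma(\xi_1^2-\xi_2^2)$. We can take $f_j,g_j\in\cF_1$. Indeed, every polynomial is a linear combination of powers of linear forms, and on a bounded interval each power is a difference of Lipschitz convex functions. We claim that
\[
D_L(\pi)=d\quad\text{for every finite }L,\qquad D_\infty(\pi)\leq2+\eta .
\]
The second statement is \eqref{exbound}. For the first, let $\Phi(\xi)$ denote the point of the surface above $\xi$. Suppose that $\pi$ charges $\{Z=0\}$ for a convex $Z$ taking a negative value. This set is Lebesgue-null, so $E=\{\xi:Z(\Phi(\xi))=0\}$ has positive area. Choose a density point $\xi_0\in E$ and $v\in\partial Z(\Phi(\xi_0))$. Then $v\neq0$, and
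\[
h(\xi):=\langle v,\Phi(\xi)-\Phi(\xi_0)\rangle\leq0\quad\text{on }E .
\]
However, $h$ is a non-constant harmonic polynomial vanishing at $\xi_0$. Its lowest-order term there has the form $c\,r^l\cos(l\phi+\phi_0)$ in polar coordinates, with $c\neq0$ and $l\geq1$. So $\{h>0\}$ has density $1/2$ at $\xi_0$, a contradiction. Theorem~\ref{thm:geometry}(i) proves the claim.

On this surface, the depth of an ICNN must tend to infinity as $\sigma\to0$ for it to remove any fixed fraction of the noise. The regularizer \eqref{maxreg} has only two layers. It differs from an ICNN only in that each unit of its second layer takes the maximum of two convex channels, where a ReLU compares one channel with zero.

\section{Conclusions}
We have shown that width cannot replace depth in bilevel learning of convex regularizers. At every depth, one more layer can make the difference between removing almost none and almost all of the reconstruction error. For low-noise denoising, we identified the optimal loss and the geometric condition under which an architecture is useful. The second layer gives access to curved signal sets, but a bounded number of layers with scalar activations only reaches those that charge a convex hypersurface. Pairwise maxima overcome this restriction while preserving convexity, which suggests testing them in learned regularizers.

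The results concern the population loss with an invertible forward operator, and the lower bounds hold below a noise level that the proofs do not quantify. They establish that an advantage of depth can be intrinsic, but do not determine the cause of the gain observed on the tomography data in \cite{source}. Explicit noise thresholds, a version of Theorem~\ref{thm:main} in moderate dimension, and the largest possible ratio $D_L/D_{L+1}$ for $L\geq2$ are natural subjects for future work.

\end{document}
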